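\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Threshold for Agreement in Two-Issue Product Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In approval voting, a society is $(k,m)$-agreeable if every $m$ voters include $k$ who approve a common platform. On one linear or circular issue, with $k$ large, this guarantees a platform approved by a proportion of about $k/m$ of the voters. When does the same guarantee hold for two issues decided at once, so that approval sets are rectangles in a plane, a cylinder, or a torus? We prove that on each of these spectra, as $k\to\infty$, the guaranteed proportion is asymptotic to $k/m$ if and only if $\log m\le k^{1+o(1)}$. We also show that for each fixed $k\ge2$ it is at most $(\frac14+o(1))\frac{k-1}{m}$ as $m\to\infty$. Our examples show that the standard linear relaxation for packing rectangles has integrality gap at least $4$ for every fixed capacity.
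\end{abstract}

\maketitle

\section{Introduction.}

Berg et al.\ \cite{Berg} showed that agreement within small groups of voters forces agreement in a whole society. If each voter approves an interval on a line, and some $k$ out of every $m$ voters agree, then a proportion $\frac{k-1}{m-1}$ of all the voters agree. Hardin \cite{Hardin} obtained the proportion $\frac{k-1}{m}$ for arcs of a circle. For large $k$, then, nothing is lost in passing from the groups to the society: both proportions are about $k/m$.

Mazur, Sondjaja, Wright, and Yarnall \cite{MSWY} studied societies that decide two issues together. For instance, a town planning a festival must choose both a date and an hour. If each resident accepts a range of dates and a range of hours, the approval sets are rectangles on a torus. Settling one issue and then the other gives their guarantee of about $(k/m)^2$. They showed by example that Hardin's bound can fail on a cylinder or a torus, and they asked how sharp their own bounds are.

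In this paper we answer the following question: ``For which $k$ and $m$ does a second issue cost essentially nothing?'' Write $\alpha_X(k,m)$ for the largest proportion of agreement that is guaranteed on the spectrum $X$ when some $k$ out of every $m$ voters agree.

\begin{theorem}[Two-Issue Threshold Theorem]\label{main}
Let $X$ be the plane, the cylinder, or the torus, and let $m=m(k)\ge k$. As $k\to\infty$,
\[ \alpha_X(k,m)=(1-o(1))\,\frac km \qquad\text{if and only if}\qquad \log m\le k^{1+o(1)}. \]
\end{theorem}

For example, a second issue is asymptotically free when $m=k^k$. When $m=2^{k^2}$, our estimates show that it costs asymptotically at least a quarter of the agreement. A routine sampling argument proves the ``if'' statement when $\log m=o(k)$, but goes no further. The new content of Theorem~\ref{main} is that the conclusion survives beyond this range, and that it fails as soon as $\log m$ is a higher power of $k$. As far as we know, no loss of a constant factor was previously known for $k\to\infty$.

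Section~\ref{prelim} fixes terminology and recalls earlier bounds. Section~\ref{lower} proves the lower bound for toroidal societies, by means of a thinning theorem that does not depend on the number of voters. Section~\ref{upper} constructs planar societies with low agreement. Section~\ref{threshold} combines the two and compares them with earlier results.

\section{Preliminaries.}\label{prelim}

We follow the terminology of \cite{MSWY}. A \emph{society} $S$ consists of a \emph{spectrum} of platforms, finitely many voters, and an \emph{approval set} of platforms for each voter. Different voters may have the same approval set. Voters \emph{agree} if their approval sets have a common point. We write $|S|$ for the number of voters and $a(S)$ for the largest number who agree. The ratio $a(S)/|S|$ is the \emph{agreement proportion}. For $2\le k\le m\le|S|$, the society is \emph{$(k,m)$-agreeable} if every $m$ voters include $k$ who agree.

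In our societies the spectrum is a product of two factors, each a line or a circle. Every approval set is a product of closed bounded intervals or closed arcs, and a whole circle counts as an arc. The society is called \emph{2-box}, \emph{cylindrical}, or \emph{toroidal} according as none, one, or both of the factors are circles. Formally, $\alpha_X(k,m)$ is the infimum of the agreement proportions of $(k,m)$-agreeable societies on $X$. Finitely many bounded intervals can be moved onto a circle, and a society may have exactly $m$ voters and agreement number $k$. Hence
\begin{equation}\label{chain}
\alpha_{\rm torus}(k,m)\le\alpha_{\rm cylinder}(k,m)\le\alpha_{\rm plane}(k,m)\le k/m .
\end{equation}

Berg et al.\ \cite{Berg} proved that $\alpha_{\rm plane}(k,m)=k/m$ when $m\le2k-2$. The survey \cite{SZ} notes the lack of strong general results for larger $m$. For the torus we have the following bound, which has analogues for the cylinder and the plane.

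\begin{theorem}[Mazur et al.\ \cite{MSWY}]\label{mswy}
A $(k,m)$-agreeable toroidal society with at least $m^2/(k-1)$ voters has agreement proportion greater than $(k-1)^2/m^2$.
\end{theorem}

A recent theorem of Zerbib gives the right order of magnitude in the plane. We use it only for comparison.

\begin{theorem}[Zerbib {\cite[Theorem 2]{Zerbib}}]\label{zerbib}
There is an absolute constant $A$ such that every 2-box society $S$ has at least $|S|/(A\,a(S))$ pairwise disjoint approval sets.
\end{theorem}

Removing $k-1$ such families in succession shows that $\alpha_{\rm plane}(k,m)\ge\frac{k-1}{2Am}$. The proof in \cite{Zerbib} has $A\approx3\cdot10^7$, and it is known that $A\ge5/2$ \cite{AGRR,Bal}.

Our one tool from probability is Chernoff's bound. If $Z$ is a sum of independent random variables with values in $[0,c]$, then for $\eps,u>0$,
\begin{equation}\label{chernoff}
\Pr\bigl[Z\ge(1+\eps)\E Z+cu\bigr]\le(1+\eps)^{-u}.
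\end{equation}
This is Markov's inequality for $(1+\eps)^{Z/c}$. By \cite[Theorem 4]{Hoeffding}, it also holds, with $c=1$, when $Z$ counts the members of a fixed set in a sample drawn without replacement. Logarithms are natural unless a base is shown. Auxiliary notation is local to each of the next two sections.

\section{Agreement in Toroidal Societies.}\label{lower}

To show that a society with low agreement is not $(k,m)$-agreeable, we must find $m$ voters among whom no $k$ agree. The following theorem supplies them.

\begin{theorem}[Thinning Theorem]\label{thin}
For every $\eps>0$ there are $\delta>0$ and $D_0$ with the following property. Let $S$ be a toroidal society, let $D\ge\max\{a(S),D_0\}$, and let $D^{-\delta}\le\beta\le1$. Then $S$ has a subsociety $S'$ with
\[ |S'|\ge(1-\eps)\beta|S| \qquad\text{and}\qquad a(S')\le(1+\eps)\beta D. \]
\end{theorem}

Keeping each voter independently does not work, because $|S|$ may be arbitrarily large compared with $D$. Instead we give the rectangles levels. Some rectangles will be kept independently, and the rest will be kept in whole windows of consecutive levels. The main difficulty is to find a window length for which the two rules are compatible.

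The distinction between crossings and corner intersections goes back to Asplund and Gr\"unbaum \cite{AG}. Levels that increase along crossings are used in \cite{CW} and \cite{Zerbib}, and the latter also samples from random windows of levels. Those arguments lose at least a constant factor, which we must avoid.

Until the end of the proof we fix $0<\eps\le\frac12$, take $D$ large in terms of $\eps$, and put $n=|S|$. It suffices to obtain the conclusion with $O(\eps)$ in place of $\eps$.

\subsection{Levels and spans.}
Cut the torus into a closed square, along coordinates that are not endpoints of any arc. Each approval set becomes at most four disjoint closed rectangles, its \emph{pieces}. If there is more than one piece, then each meets the boundary of the square. No point lies in more than $D$ pieces.

For pieces $R'=I'\times J'$ and $R=I\times J$, write $R'\prec R$ if $I'$ lies in the interior of $I$ and $J$ lies in the interior of $J'$. Thus $R'$ crosses $R$ from bottom to top. This is a partial order. Two distinct pieces \emph{touch} if they intersect and are incomparable. In that case one contains a corner of the other, so there are at most $16Dn$ touching pairs. Discard the pieces that touch more than $D^2$ others; there are at most $32n/D$ of them. Let $\F$ be the family of remaining pieces, and let $\F_p$ consist of the members that contain the point $p$.

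The \emph{level} $\ell(R)\in[0,D)$ of $R\in\F$ is the largest number of members $R'\prec R$ that have a common point. Clearly $R'\prec R$ implies $\ell(R')<\ell(R)$. We adjoin symbols $\bot$ and $\top$ that precede and follow every member, and set $\ell(\bot)=-\eps D$ and $\ell(\top)=(1+\eps)D$.

\begin{lemma}\label{stack}
Let $\emptyset\ne\K\subseteq\F_p$ and $R_1,R_2\in\F\cup\{\bot,\top\}$. If $R_1\prec R\prec R_2$ for all $R\in\K$, then $|\K|\le\ell(R_2)-\ell(R_1)$.
\end{lemma}

\begin{proof}
Take $\ell(R_1)$ members that precede $R_1$ and have a common point, or none if $R_1=\bot$. Some point on the horizontal line through $p$ lies in all of these and in all members of $\K$. Together they form a family of at least $\ell(R_1)+|\K|$ members, all preceding $R_2$. Such a family has size at most $\ell(R_2)$.
\end{proof}

A \emph{link} $\pi$ is either a single member of $\F$ or a touching pair. Put $L=\lceil2D^3\rceil$. List in decreasing order the levels of the members that precede every element of $\pi$. Let $\ell^-(\pi)$ be entry $L+1$ of this list, or $\ell(\bot)$ if there is no such entry. Define $\ell^+(\pi)$ in the same way from the members that follow every element of $\pi$, listed in increasing order of level, with default $\ell(\top)$. The open interval $(\ell^-(\pi),\ell^+(\pi))$ is the \emph{span} of $\pi$, and $\sigma(\pi)$ is its length. The span contains the levels of the elements of $\pi$. A piece $R$ on the boundary of the square has no predecessors or no successors in $\F$, so $\sigma(R)>\eps D$.

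\begin{lemma}\label{few}
For each link $\pi$, only $O(D^3)$ members of $\F$ intersect every element of $\pi$ and have their level in its span.
\end{lemma}

\begin{proof}
At most $2D^2+2$ members equal or touch an element of $\pi$. Any other member in question is comparable to each element of $\pi$. Since a touching pair is incomparable, that member precedes all elements of $\pi$ or follows all of them. At most $L$ of each kind have level in the span.
\end{proof}

Now fix a point $p$. Call a member of $\F$ \emph{remote} if it neither belongs to $\F_p$ nor touches a member of $\F_p$. At most $D+D^3\le L$ members are not remote. Let $R\in\F_p$. A remote predecessor of $R$ meets the horizontal line through $p$, so it lies entirely to the left or to the right of $p$. Let $f_1(R)$ and $f_2(R)$ be the largest levels of such predecessors on the left and on the right, with default $\ell(\bot)$. Similarly, let $g_1(R)$ and $g_2(R)$ be the smallest levels of remote successors of $R$ below and above $p$, with default $\ell(\top)$.

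\begin{lemma}\label{sides}
The following hold at every point $p$.
\begin{enumerate}
\item[(a)] For $i,j\in\{1,2\}$ and $u\le w$, at most $w-u$ members $R\in\F_p$ have $f_i(R)\ge u$ and $g_j(R)\le w$.
\item[(b)] For each link $\pi\subseteq\F_p$ there are $i,j$ such that $f_i(R)\ge\ell^-(\pi)$ and $g_j(R)\le\ell^+(\pi)$ for all $R\in\pi$.
\item[(c)] If $R,R'\in\F_p$ and $R\prec R'$, then $f_i(R)\le f_i(R')$ and $g_j(R)\le g_j(R')$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\K$ be the set in question, assume it is nonempty, and say $i=1$. If $u\le\ell(\bot)$, put $R_1=\bot$. Otherwise each member of $\K$ has a remote predecessor of level at least $u$ to the left of $p$. Among these predecessors, let $R_1$ be one whose left side is furthest to the right. For every $R\in\K$, the horizontal range of $R_1$ lies in the interior of that of $R$, and both meet the horizontal line through $p$. So $R_1$ intersects $R$. Being remote, it does not touch $R$, and hence $R_1\prec R$. In the same way we find $R_2$, of level at most $w$, that follows every member of $\K$. Now apply Lemma~\ref{stack}.

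For (b), if $\ell^-(\pi)\ne\ell(\bot)$, then $\pi$ has $L+1$ common predecessors of level at least $\ell^-(\pi)$. One of them is remote, and its side of $p$ determines $i$. The choice of $j$ is symmetric. Part (c) follows from transitivity.
\end{proof}

A \emph{$d$-window} is an interval of levels $[jd,(j+1)d)$ with $j\in\Z$. By (b), a member $R\in\F_p$ with $\sigma(R)\le d$ and level in $[u,u+d)$ has $f_i(R)\ge u-d$ and $g_j(R)\le u+2d$ for some $i,j$. So (a) gives:
\begin{equation}\label{hall}
\text{at most $12d$ members $R\in\F_p$ with $\sigma(R)\le d$ have levels in a given $d$-window.}
\end{equation}

\subsection{Choosing a window length.}
Define constants, depending only on $\eps$, by
\[ M=\lceil16/\eps\rceil,\quad r=\lceil2^{14}M/\eps^3\rceil,\quad T_j=(M+3)^j,\quad H=MT_r,\quad E=(2H+2)\lceil1/\eps\rceil . \]
Put $\delta=1/(4E)$ and $\Lambda=\lfloor D^{1/(2E)}\rfloor$. Then $\Lambda^E\le\sqrt D$ and $(\log D)^2/\Lambda=o(\beta)$ as $D\to\infty$.

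By the pigeonhole principle, there is an integer $e$ with $0\le e\le E-2H-2$ such that at most $\eps|\F|$ members satisfy $\Lambda^e<\sigma(R)\le\Lambda^{e+2H+2}$. Call $R$ \emph{tight} if $\sigma(R)\le\Lambda^e$, and \emph{loose} if $\sigma(R)>\Lambda^{e+2H+2}$. Pieces on the boundary of the square are loose.

Let $B=\Lambda^b$, where $b$ is an integer with $e+H<b\le e+2H$. A \emph{$B$-crowd} is a set of $\lceil(1+\eps)B\rceil$ tight members such that they have a common point, their levels lie in one $B$-window, and every link among them has $\sigma\le\Lambda^2B$. Crowds are the obstruction to keeping whole windows.

\begin{lemma}\label{crowds}
For some such $B$, every collection of disjoint $B$-crowds contains at most $\eps|\F|$ members in total.
\end{lemma}

\begin{proof}
Let $d\ge\Lambda^e$ be a power of $\Lambda$, and let $1\le j\le r$. A \emph{$(d,j)$-pair} is a touching pair $\pi$ of tight members, with levels in the same $d$-window, such that
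\[ \Lambda^{T_j-1}<\sigma(\pi)/d\le\Lambda^{MT_j+2}. \]
Let $P_j(d)$ be the number of $(d,j)$-pairs. These ranges are disjoint for different $j$. Applying \eqref{hall} at the corners of the tight members gives
\begin{equation}\label{pairs}
\sum_{j=1}^rP_j(d)\le48d|\F|.
\end{equation}

Fix $B$ and $j$, and write $T=T_j$ and $d_i=B\Lambda^{-iT}$ for $1\le i\le M$. Each $d_i$ is at least $\Lambda^{e+1}$. We claim that every $B$-crowd $\K$ contains at least $\eps^2d_i|\K|/128$ of the $(d_i,j)$-pairs, for some $i$.

Let $p$ be a common point of $\K$. Each $R\in\K$ has two horizontal \emph{ages}, $\ell(R)-f_1(R)$ and $\ell(R)-f_2(R)$, and two vertical ages, $g_1(R)-\ell(R)$ and $g_2(R)-\ell(R)$. The $M$ intervals $(d_i/\Lambda,\Lambda^{T-1}d_i]$ are disjoint, and $|\K|\le2B$. So for some $d=d_i$, at most $8B/M\le\eps B/2$ members have an age in the corresponding interval. Remove them. At least $(1+\eps/2)B$ members remain, and each of their ages is either \emph{small} (at most $d/\Lambda$) or \emph{large} (more than $\Lambda^{T-1}d$). By tightness and Lemma~\ref{sides}(b), each member has a small horizontal age and a small vertical age.

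Consider the $c$ remaining members in one $d$-window. Let $A_1$ and $A_2$ consist of those whose first or second horizontal age, respectively, is large. Define $A_1'$ and $A_2'$ likewise from the vertical ages. Lemma~\ref{sides}(a) gives
\begin{equation}\label{excess}
c\le d+2d/\Lambda+\min\{|A_1|,|A_2|\}+\min\{|A_1'|,|A_2'|\}.
\end{equation}
The sets $A_1$ and $A_2$ are disjoint. Take $R\in A_1$ and $R'\in A_2$. If they were comparable, then by Lemma~\ref{sides}(c) both horizontal ages of the later one would be less than $2d$, which is false. So they touch. By Lemma~\ref{sides}(b), the span of $\pi=\{R,R'\}$ is longer than the large age of $R$ or of $R'$. Also $\sigma(\pi)\le\Lambda^2B\le\Lambda^{MT+2}d$. Hence $\pi$ is a $(d,j)$-pair. The same argument applies to $A_1'$ and $A_2'$, using the earlier member in place of the later one.

By \eqref{excess}, this window therefore contains at least $\frac14\max\{0,c-d-2d/\Lambda\}^2$ of the $(d,j)$-pairs. There are $B/d$ windows, the average of $c$ over them is at least $(1+\eps/2)d$, and $2/\Lambda\le\eps/4$. By convexity, the number of pairs is at least $\eps^2dB/64$. This proves the claim.

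Let $n_B$ be the largest total size of a collection of disjoint $B$-crowds. The claim shows that, for every $j$,
\[ n_B\le\frac{128}{\eps^2}\sum_{i=1}^M\frac{P_j(B\Lambda^{-iT_j})}{B\Lambda^{-iT_j}}. \]
Sum this over the $H$ values of $B$ and the $r$ values of $j$. For each $j$, only the $2H$ powers $\Lambda^{e+1},\dots,\Lambda^{e+2H}$ can occur on the right, each at most $M$ times. By \eqref{pairs},
\[ r\sum_Bn_B\le\frac{128M}{\eps^2}\cdot2H\cdot48|\F|\le rH\eps|\F|. \]
Thus $n_B\le\eps|\F|$ for some $B$.
\end{proof}

\subsection{Thinning a society.}

\begin{proof}[Proof of Theorem~\ref{thin}]
Take $B$ from Lemma~\ref{crowds}. A member of $\F$ \emph{survives} if it is tight or loose and lies outside a fixed maximal collection of disjoint $B$-crowds. The survivors contain no $B$-crowd. Levels, spans, and links continue to refer to all of $\F$.

Mark each $B$-window and each voter independently with probability $\beta$. \emph{Choose} a tight survivor if its window is marked, and a loose survivor if its voter is marked. If a voter has several pieces and all survive, then all are loose. So each voter whose pieces all survive has them all chosen with probability $\beta$. There are at least $(1-8\eps-32/D)n$ such voters.

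We now reject a few pieces. A \emph{test set} is specified by a point $p$, a link $\pi\subseteq\F_p$, and an interval inside the span of $\pi$. It consists of the survivors in $\F_p$ whose levels lie in that interval. By Lemma~\ref{few}, each link gives $D^{O(1)}$ distinct test sets, and there are $nD^{O(1)}$ links. Reject all members of a test set $\mathcal T$ if more than
\begin{equation}\label{test}
(1+\eps)\beta|\mathcal T|+12B(\log D)^2
\end{equation}
of them are chosen. The members of $\mathcal T$ belong to different voters, and by \eqref{hall} a single mark controls at most $12B$ of them. So \eqref{chernoff} bounds the probability of this event by $(1+\eps)^{-(\log D)^2}$, which decays faster than any power of $D$. Also reject all pieces if, for some $w$, there are $w$ consecutive windows meeting $[-D,2D]$ of which more than $(1+\eps)\beta w+(\log D)^2$ are marked. The expected number of rejected pieces is $o(\beta n)$.

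Let $S'$ consist of the voters all of whose pieces are chosen and not rejected. For some outcome, $|S'|\ge(1-9\eps)\beta n$. It remains to bound the number of pieces of $S'$ at a point $p$.

Take the union of those spans of links in $\F_p$ that are longer than $\Lambda B$. Call a component of this union a \emph{run} if it is longer than $\Lambda^2B$. All runs lie in $[-\eps D,(1+\eps)D]$, so there are at most $2D/(\Lambda^2B)$ of them.

\emph{Levels inside runs.} Let $(u,w)$ be a run, and let $\K$ consist of the members of $\F_p$ with levels in it. Put $u'=u-\Lambda B$ and $w'=w+\Lambda B$. The span of a link in $\K$ meets the run, and it is either contained in the run or of length at most $\Lambda B$. So it lies in $(u',w')$.

Suppose that $f_1(R)<u'$ and $f_2(R')<u'$ for some $R,R'\in\K$. If $R$ and $R'$ are equal or touch, this contradicts Lemma~\ref{sides}(b). If they are comparable, then by Lemma~\ref{sides}(c) both inequalities hold for the earlier one, and we have the same contradiction. Hence $f_i\ge u'$ throughout $\K$ for some $i$. Symmetrically, $g_j\le w'$ throughout $\K$ for some $j$. Lemma~\ref{sides}(a) now gives
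\[ |\K|\le w-u+2\Lambda B. \]

A minimal cover of the runs by spans longer than $\Lambda B$ covers no point three times. The runs can therefore be split into at most $4D/(\Lambda B)$ intervals, each inside the span of a link in $\F_p$. Let $\rho$ be the total length of the runs. By \eqref{test}, the number of pieces of $S'$ at $p$ with levels in runs is at most
\[ (1+\eps)\beta\rho+O\bigl(D(\log D)^2/\Lambda\bigr). \]

\emph{Levels outside runs.} If a link in $\F_p$ contains a member whose level is outside all runs, then its span has length at most $\Lambda^2B$. So the survivors in $\F_p$ with such levels are tight. Since they contain no crowd, fewer than $(1+\eps)B$ of them lie in any one $B$-window. They are chosen only in marked windows.

The complement of the runs in $[-\eps D,(1+\eps)D]$ consists of $O(D/(\Lambda^2B))$ intervals. We may assume that not all pieces were rejected. Then an interval of length $g$ meets at most $(1+\eps)\beta(g/B+2)+(\log D)^2$ marked windows. Hence these levels account for at most
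\[ (1+\eps)^2\beta\bigl((1+2\eps)D-\rho\bigr)+O\bigl(D(\log D)^2/\Lambda\bigr) \]
pieces of $S'$ at $p$. Adding the two bounds gives $a(S')\le(1+O(\eps))\beta D$.
\end{proof}

\subsection{A bound for the agreement proportion.}

\begin{theorem}\label{lowerbound}
For every $\eps>0$ there are $\delta>0$ and $k_0$ such that, if $k_0\le k\le m\le\exp(k^{1+\delta})$, then every $(k,m)$-agreeable toroidal society $S$ satisfies
\[ \frac{a(S)}{|S|}\ge(1-\eps)\frac km . \]
\end{theorem}

\begin{proof}
We may take $\eps\le1/10$ and prove the bound with $5\eps$ in place of $\eps$. Let $2\delta$ be the exponent that Theorem~\ref{thin} provides for $\eps$. Suppose that $a(S)/|S|<(1-5\eps)k/m$, and put
\[ n'=\min\{|S|,\lceil mk^{2\delta}\rceil\},\qquad \kappa=kn'/m,\qquad D=(1-3\eps)\kappa. \]

We first find a subsociety $S_1$ with $n'$ voters and $a(S_1)\le D$. If $n'=|S|$, take $S$ itself. Otherwise $\kappa\ge k^{1+2\delta}$, and we draw $n'$ voters at random without replacement. The maximum agreement in the sample occurs at a point each of whose coordinates is either the initial endpoint of a sampled arc or a fixed reference point. There are at most $(n'+1)^2$ ways to specify such a point by positions in the sample. Condition on the at most two voters that specify it. The expected number of other sampled voters who approve it is at most $(1-5\eps)\kappa$. By \eqref{chernoff}, the probability that $a(S_1)>D$ is at most $(n'+1)^2(1+\eps)^{2-\eps\kappa}$. This is less than $1$ for large $k$, since $\log n'=O(k^{1+\delta})$.

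As $S$ is $(k,m)$-agreeable and $n'\ge m$, we have $D\ge k$. Hence, for large $k$, the number $\beta=m/((1-\eps)n')$ satisfies $D^{-2\delta}\le k^{-2\delta}\le\beta\le1$. Theorem~\ref{thin}, applied to $S_1$, gives at least $m$ voters with agreement number at most
\[ (1+\eps)\beta D=\frac{(1+\eps)(1-3\eps)}{1-\eps}\,k<k. \]
This is a contradiction.
\end{proof}

\section{2-Box Societies with Low Agreement.}\label{upper}

We next construct societies in which every group with small agreement number is unexpectedly small. The framework is a system of grid rectangles of equal area and varying shape, as in \cite{PT,Tomon}. Rectangles that overlap only in gaps left by the rest of the family also appear in \cite{AGRR}. Here we place such overlaps at many scales at once. To avoid them, a group must spread itself evenly at every scale, and a group with small agreement number cannot do so.

\subsection{A construction.}
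Fix a power of two $C\ge2$. In this subsection and the next, $o(1)$ refers to $N\to\infty$ with $C$ fixed.

\begin{example}\label{construction}
Put $P=N2^N$, $q=2^{3N}$, and $Q=2^{4N}$. The \emph{scales} are $s=2,4,\dots,2^N$. We identify a list of digits $\omega=(x_1,\dots,x_P;y_1,\dots,y_P)$ from $\{0,\dots,Q-1\}$ with the lattice point
\[ \Bigl(\sum_ix_iQ^{i-1},\ \sum_iy_iQ^{P-i}\Bigr). \]
Note that the two coordinates read their digits in opposite orders. A \emph{$t$-tile} is obtained by fixing the digits $x_{>t}$ and $y_{<t}$. There are $Q^{P-1}$ such tiles. Each is a rectangle of lattice points, divided into $Q$ columns by $x_t$ and into $Q$ rows by $y_t$.

A \emph{match} at $\omega$ is a pair $(i,j)$ with $i<j$ and $y_i\equiv x_j\pmod q$. It \emph{covers} $t$ if $i<t<j$. The matches that cover $t$ depend only on the $t$-tile of $\omega$. For a scale $s$ and an integer $t$ with $2s<t\le P-Cs$, call a $t$-tile \emph{active with scale $s$} if
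\begin{equation}\label{active}
y_{t-s}\equiv x_{t+1}\pmod{qs}
\end{equation}
and $(t-s,t+1)$ is the only match that covers $t$. A tile has at most one such scale.

Let $c(u)=Q/4+(u\bmod Q/2)$. This digit lies in the middle half of the digits and is congruent to $u$ modulo $q$. In each active tile form four rectangles, by imposing one inequality from each of the pairs
\[ x_t\le c(y_{t-2s})\ \text{ or }\ x_t\ge c(y_{t-2s}),\qquad\qquad y_t\le c(x_{t+Cs})\ \text{ or }\ y_t\ge c(x_{t+Cs}). \]
They cover the tile, and they overlap in its \emph{central column} and \emph{central row}, where equality holds. The convex hull of each is the approval set of $s$ voters. Call the resulting 2-box society $S_N$. All corners are lattice points, so agreement can be checked at lattice points.
\end{example}

Given \eqref{active}, any other pair is a match with probability $1/q$ at a uniformly random point. Since $P^2=o(q)$, a fraction $(1-o(1))/(qs)$ of the $t$-tiles are active with scale $s$. For each scale there are $(1-o(1))P$ values of $t$. Therefore
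\begin{equation}\label{size}
|S_N|=(1-o(1))\,4NP\,Q^{P-1}/q .
\end{equation}

\begin{lemma}\label{depth}
We have $a(S_N)\le(1+2/C)P$.
\end{lemma}

\begin{proof}
Fix $\omega$. Let $t_1<\dots<t_h$ be the indices at which its tile is active, with scales $s_1,\dots,s_h$. Put $t_0=0$ and $t_{h+1}=P$. The match $(t_i-s_i,t_i+1)$ covers no other active index, so $t_i-t_{i-1}\ge s_i$.

The only match $(u,v)$ covering an active index has $v-u$ odd. If $\omega$ is in the central column of its $t_i$-tile, then $(t_i-2s_i,t_i)$ is a match with even difference, and so $t_i-t_{i-1}\ge2s_i$. If $\omega$ is in the central row, then $(t_i,t_i+Cs_i)$ is such a match, and so $t_{i+1}-t_i\ge Cs_i$. The range of $t$ gives these inequalities at $t_0$ and $t_{h+1}$ as well.

Thus the $t_i$-tile contributes at most $t_i-t_{i-1}$ voters at $\omega$, together with at most $2s_i\le2(t_{i+1}-t_i)/C$ more if $\omega$ is in its central row. Now sum over $i$.
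\end{proof}

\subsection{Groups that do not agree.}
Let $K\ge1$ be an integer, and fix a \emph{group} of voters from $S_N$, with repetitions allowed, in which at most $K$ approve any one point. Let $G_t(\omega)$ count the voters of the group who come from the $t$-tile of $\omega$ and approve $\omega$. It depends only on $x_{\ge t}$ and $y_{\le t}$. Define
\[ M_i=\max_{x_1,\dots,x_i}(G_1+\dots+G_i). \]
This function depends only on $x_{>i}$ and $y_{\le i}$. Directly from the definition, $0=M_0\le M_1\le\dots\le M_P\le K$, and
\begin{equation}\label{step}
M_i+G_t\le M_j\qquad(i<t\le j).
\end{equation}
So each point $\omega$ determines an integer-valued measure $\mu$ on $\Z$, of total mass at most $K$, that gives mass $M_i-M_{i-1}$ to each $i\in\{1,\dots,P\}$. For a scale $s$, put
\[ \Phi_s=\frac1s\sum_{t\in\Z}\min\bigl\{4\mu(t-s,t],\ 2\mu(t-2s,t],\ \mu(t-2s,t+Cs]\bigr\}. \]

\begin{lemma}\label{probe}
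The group has at most $\bigl(\E\sum_s\Phi_s+100K\bigr)Q^{P-1}/q$ voters, where the expectation is over a uniformly random $\omega$.
\end{lemma}

\begin{proof}
Define
\[ L_{i,p}=\max_{x_{\le p}}M_i,\qquad U_{p,j}=\min_{y_{>p}}M_j . \]
Both take values in $[0,K]$ and are nondecreasing in each index. Let $i<t<j$. Varying $x_{<t}$ and $y_{>t}$ in \eqref{step} gives $L_{i,t-1}+G_t\le U_{t,j}$. Put
\[ \Delta_{i,t}=L_{i,t+1}-L_{i,t-1},\qquad \nabla_{t,j}=U_{t,j}-U_{t-1,j}. \]
These functions are nonnegative. The first depends only on $x_{\ge t}$ and $y_{\le i}$, and the second only on $x_{>j}$ and $y_{\le t}$. Suppose that $\omega'$ differs from $\omega$ only in $x_t$, $x_{t+1}$, and $y_t$. Then $L_{i,t+1}(\omega')=L_{i,t+1}(\omega)\ge M_i(\omega)$ and $U_{t-1,j}(\omega')=U_{t-1,j}(\omega)\le M_j(\omega)$. Hence
\begin{equation}\label{move}
G_t(\omega')\le\mu(i,j]+\Delta_{i,t}(\omega')+\nabla_{t,j}(\omega'),
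\end{equation}
where $\mu$ is the measure of the original point $\omega$.

Fix $s$ and $t$ with $2s<t\le P-Cs$, and let $\omega$ be uniformly random. Redraw $x_{t+1}$ uniformly subject to \eqref{active}. This gives a $t$-tile that is uniform among those satisfying \eqref{active}. Let $z_{t,s}$ be the number of voters of the group who come from it. Such a tile can be active only with scale $s$, so the size of the group is
\begin{equation}\label{total}
\frac{Q^{P-1}}q\sum_s\frac1s\sum_t\E z_{t,s}.
\end{equation}

We form seven points $\omega'$ in this tile by also changing $x_t$ and $y_t$. Here \emph{low} and \emph{high} mean independent uniform choices from the lowest and the highest quarter of the digits.
\begin{itemize}
\item Four points have $x_t$ low or high and $y_t$ low or high. For these use $(i,j)=(t-s-1,t+1)$.
\item Two points have $x_t=c(y_{t-2s})$ and $y_t$ low or high. For these use $(i,j)=(t-2s-1,t+1)$.
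\item One point has $x_t=c(y_{t-2s})$ and $y_t=c(x_{t+Cs})$. For it use $(i,j)=(t-2s-1,t+Cs)$.
\end{itemize}
Each rectangle of an active tile contains exactly one point of each of the three kinds. So within each kind, the values $G_t(\omega')$ sum to $z_{t,s}$. By \eqref{move},
\begin{equation}\label{three}
z_{t,s}\le\min\bigl\{4\mu(t-s-1,t+1],\ 2\mu(t-2s-1,t+1],\ \mu(t-2s-1,t+Cs]\bigr\}+\sum_{\omega'}(\Delta_{i,t}+\nabla_{t,j})(\omega').
\end{equation}

In each of the seven cases, the digits $y_{t-s}$ and $y_{t-2s}$, when used to set $x_{t+1}$ and $x_t$, have index greater than $i$. The digit $x_{t+Cs}$, when used to set $y_t$, has index $j$. It follows that the digits of $\omega'$ on which $\Delta_{i,t}$ depends are independent and uniform, except that $x_t$ is uniform on a quarter or a half of its range. The same holds for $\nabla_{t,j}$, with $y_t$ as the exception. Thus each error term in \eqref{three} has at most four times the expectation that it has at a uniform point.

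For fixed $s$ and each of the seven cases, $t-i$ and $j-t$ are constant. The inequalities
\[ \Delta_{i,t}\le L_{i+2,t+1}-L_{i,t-1},\qquad \nabla_{t,j}\le U_{t,j}-U_{t-1,j-1} \]
therefore telescope, and the sums over $t$ are at most $2K$ and $K$. So the error terms contribute at most $7\cdot4\cdot3K=84K$ in expectation. The minimum in \eqref{three} exceeds the one in $\Phi_s$ by at most $4\mu(\{t-2s,t-s,t+1\})$, which sums to at most $12K$. Hence $\sum_t\E z_{t,s}\le s\,\E\Phi_s+96K$. Substitute this in \eqref{total} and use $\sum_s1/s<1$.
\end{proof}

The next step is an entropy count over scales. It uses the fact that voters are indivisible.

\begin{lemma}\label{entropy}
At every point $\omega$,
\[ \sum_s\Phi_s\le K\min\{2N+2\log_2K,\ N+3C^2\log_2K\}. \]
\end{lemma}

\begin{proof}
Let $\psi(u)=u\log_2u$, with $\psi(0)=0$. Concavity of the binary entropy function gives
\begin{equation}\label{psi}
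\psi(u+w)\ge\psi(u)+\psi(w)+2\min\{u,w\}\qquad(u,w\ge0).
\end{equation}
For any positive integer $s$, put $u_t=\mu(t-s,t]$ and $H_s=\frac1s\sum_t\psi(u_t)$. The $u_t$ are integers in $[0,K]$ with sum at most $sK$. Therefore $0\le H_s\le K\log_2K$.

Let $h\ge2$ be an integer, and put $w_t=\mu(t-2s,t+(h-2)s]-u_t$. Split this interval into $h$ intervals of length $s$, apply \eqref{psi} repeatedly, and sum over $t$. We obtain
\[ \frac1s\sum_t\min\{u_t,w_t\}\le\frac h2(H_{hs}-H_s). \]
With $h=2$, the identity $\min\{4u,2u+2w\}=2u+2\min\{u,w\}$ gives
\[ \Phi_s\le2K+2(H_{2s}-H_s). \]
With $h=2C$, the inequality $\min\{4u,u+w\}\le u+3\min\{u,w\}$ gives
\[ \Phi_s\le K+3C(H_{2Cs}-H_s). \]
Sum each bound over the $N$ scales. The first sum telescopes to at most one positive term $H_{s'}$, and the second to at most $\log_2(2C)\le C$ such terms.
\end{proof}

Together with \eqref{size}, the two lemmas show that, uniformly in $K$, every group has size at most
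\begin{equation}\label{group}
(1+o(1))\,\theta\,\frac{K|S_N|}{P},\qquad\text{where}\quad\theta=\min\Bigl\{\frac12+\frac{\log_2K}{2N},\ \frac14+\frac{C^2\log_2K}{N}\Bigr\}.
\end{equation}

\subsection{An upper bound for the agreement proportion.}

\begin{theorem}\label{upperbound}
For every $\eps>0$ there are $\gamma_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $2\le k\le\log m$, and put $\gamma=\log k/\log\log m$. Then there are arbitrarily large $(k,m)$-agreeable 2-box societies $S$ with
\[ \frac{a(S)}{|S|}\le\Bigl(\frac{1+\gamma}2+\eps\Bigr)\frac{k-1}m . \]
If $\gamma\le\gamma_0$, the factor in parentheses can be replaced by $\frac14+\eps$.
\end{theorem}

\begin{proof}
Choose a power of two $C\ge\max\{2,4/\eps\}$, and put $\gamma_0=\eps/(4C^2)$ and $K=k-1$. Take
\[ N=\lfloor\log_2\log m-3\log_2\log\log m\rfloor. \]
As $m\to\infty$ we have $(\log_2K)/N\le(1+o(1))\gamma$ and $\log|S_N|=O(N^22^N)=o(\log m)$. In particular, the bound $h$ in \eqref{group} is $o(m)$.

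Form $S$ from $r=\lfloor(m-1)/h\rfloor$ disjoint translates of $S_N$, and replace every voter by the same large number of copies. A set of voters in which no $k$ agree has at most $h$ members from each translate, and hence fewer than $m$ in all. So $S$ is $(k,m)$-agreeable. Since $rh=(1-o(1))m$, Lemma~\ref{depth} gives
\[ \frac{a(S)}{|S|}\le\frac{(1+2/C)P}{r|S_N|}=\Bigl(1+\frac2C+o(1)\Bigr)\theta\,\frac{k-1}m . \]
The two expressions in the definition of $\theta$ give the two assertions.
\end{proof}

\section{The Threshold.}\label{threshold}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\log m\le k^{1+o(1)}$, then Theorem~\ref{lowerbound} and \eqref{chain} give $\alpha_X(k,m)=(1-o(1))k/m$. Otherwise there is an $\eta>0$ such that $\log m\ge k^{1+\eta}$ for infinitely many $k$. Along these $k$ we have $\gamma\le1/(1+\eta)$. By Theorem~\ref{upperbound} and \eqref{chain}, the ratio of $\alpha_X(k,m)$ to $k/m$ is then at most $\frac{2+\eta}{2+2\eta}+o(1)$, which is bounded away from $1$.
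\end{proof}

\subsection{Comparing results.}
For large $k$ and $\log m\le k^{1+o(1)}$, Theorem~\ref{lowerbound} replaces the bound $(k-1)^2/m^2$ of Theorem~\ref{mswy} by the asymptotically sharp bound $(1-o(1))k/m$, for societies of every size. Our results are asymptotic, and they do not improve on \cite{MSWY} for small parameters such as $(k,m)=(3,4)$.

In the other direction, the stratified society of \cite{MSWY} misses Hardin's bound at $(k,m)=(2,5)$. Theorem~\ref{upperbound} shows that this kind of failure persists for every $k$, even in the plane. For fixed $k\ge2$ and $m\to\infty$, it combines with Theorem~\ref{zerbib} to give
\[ \frac1{2A}\cdot\frac{k-1}m\le\alpha_{\rm plane}(k,m)\le\Bigl(\frac14+o(1)\Bigr)\frac{k-1}m . \]

The construction also applies to packing. Given a list of rectangles and a \emph{capacity} $K$, one seeks as many of them as possible with no point covered more than $K$ times. The standard relaxation gives each rectangle a weight in $[0,1]$, with total weight at most $K$ at every point. Large capacities are known to help in rounding such relaxations for regions of low union complexity \cite{EHR}. For rectangles, no fixed capacity brings the gap close to $1$.

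\begin{corollary}\label{gap}
For every integer $K\ge1$ and every $\eps>0$, there is a list of axis-parallel rectangles for which the optimum of the relaxation with capacity $K$ is at least $4-\eps$ times the integer optimum.
\end{corollary}

\begin{proof}
Give every voter of $S_N$ the weight $K/((1+2/C)P)$, which is feasible for large $N$ by Lemma~\ref{depth}. By \eqref{group}, the integer optimum is at most $(\frac14+o(1))K|S_N|/P$. Take $C$ large, and then $N$ large.
\end{proof}

For $K=1$ this improves the lower bound $5/2$ of \cite{AGRR,Bal}, and it shows that $A\ge4$ in Theorem~\ref{zerbib}.

We have not determined the worst possible loss when $m$ is very large, and we do not claim that $\frac14$ is sharp. There is also a quantitative gap near the threshold. Our proof of Theorem~\ref{lowerbound} gives a $\delta$ that is exponentially small in a power of $1/\eps$, whereas Theorem~\ref{upperbound} forces only $\delta=O(\eps)$. We expect the construction to be closer to the truth.

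\begin{conjecture}
Theorem~\ref{lowerbound} holds with $\delta=c\eps$ for an absolute constant $c>0$.
\end{conjecture}

The reader may also wish to locate the threshold for three or more issues. There, two boxes can meet without crossing or containing a corner of one another, so the counting in Section~\ref{lower} no longer applies.

\end{document}
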